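\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fbar}{\overline{\FF}_p}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\mldeg}{mldeg}
\DeclareMathOperator{\mldrop}{mldrop}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Likelihood Geometry of Random Lattice Polytopes}}
\author{Claude}
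\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often the maximum likelihood (ML) degree of a lattice polytope, taken with the standard scaling, is smaller than the degree of its toric variety. Am\'endola and Oldekop found such a drop for 2 of the 16 reflexive polygons, but for 2784 of the 4319 reflexive polyhedra. We prove that this contrast becomes a zero-one law for a uniformly random $d$-dimensional lattice polytope in $[0,n]^d$, where $d$ is fixed and $n\to\infty$. For $d=2$, a drop has probability $O(n^{-1/4})$. For $d\ge3$, with probability tending to one the drop is at least a positive constant times $n^{d(d-1)/(d+1)}$. Nevertheless, the ratio of the ML degree to the degree tends to one in probability.
\end{abstract}

\section{Introduction}

A lattice polytope $P$ defines a \emph{log-linear model} whose states are the lattice points of $P$ and whose Zariski closure is a toric variety. The \emph{maximum likelihood degree} \cite{CHKS} counts the complex critical points of the likelihood function for generic data. It is at most the degree of the variety, and the difference is called the \emph{ML degree drop}. Am\'endola et al.\ \cite{ABB} showed that the drop vanishes for a generic scaling of the coordinates, and that it is positive exactly on the zero set of the principal $A$-determinant. Later work describes how the ML degree varies with the scaling \cite{TW} and how it behaves on passing to a face \cite{AOW}.

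The \emph{standard scaling}, in which all coefficients are one, need not be generic. For this scaling the drop is an invariant of the polytope alone. It is known for special families, such as rational normal scrolls \cite{ABB}. Building on \cite{AKK}, Am\'endola and Oldekop \cite{AO} computed it for all reflexive polytopes of dimensions two and three. They found a drop for $12.5\%$ of the polygons and for more than $64\%$ of the polyhedra. These figures raise a question that, to our knowledge, has not been considered: \emph{does a typical lattice polytope have an ML degree drop, and how large is it?}

Each dimension has only finitely many classes of reflexive polytopes. We therefore fix $d$, choose $P$ uniformly among all $d$-dimensional lattice polytopes in $[0,n]^d$, and let $n\to\infty$. In the plane this is the ensemble of B\'ar\'any, Sinai and Vershik \cite{Barany,Sinai,Vershik}. The answer changes precisely between dimensions two and three. A random polygon has a drop with probability $O(n^{-1/4})$ (Theorem~\ref{thm:polygons}). For $d\ge3$ and $N=n^{d(d-1)/(d+1)}$, the drop is at least $cN$ with probability at least $1-e^{-cN}$, where $c=c(d)>0$. Yet the ML degree is typically $1-o(1)$ times the degree (Theorem~\ref{thm:higher}). We do not determine the exact order of the typical drop for $d\ge3$, and we make no claim about reflexive polytopes of growing dimension.

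The statement about polygons says that the sum of the monomials in $P$ almost always defines a smooth curve in the torus. The closest earlier result is the theorem of Ono and Swaminathan \cite{OS}, conjectured by Browning and Sawin, that a form of large degree with independent $\pm1$ coefficients is almost always smooth. See also Kozma and Zeitouni \cite{KZ} on common zeros of such polynomials. As in \cite{OS}, we reduce modulo a prime, and we use the idea of Poonen \cite{Poonen} that a polynomial can then be decoupled from its derivatives. In our setting, however, all coefficients equal one. The only randomness lies in the boundary of the Newton polytope, so most of the work consists in finding enough boundary monomials that can be switched on and off independently. In the plane we find them with Sinai's model \cite{Sinai}. For $d\ge3$ we combine counting results of B\'ar\'any with Vershik \cite{BV} and with Larman \cite{BL}, the local modification scheme of Kesten \cite{Kesten}, and the sampling method of Clarkson and Shor \cite{CS}. A prescribed face is also used as an obstruction by Morales \cite{Morales}, who shows that most $(0,1)$-polytopes are not normal.

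The paper is organized as follows. Section~\ref{sec:prelim} recalls the models and collects two lemmas. Section~\ref{sec:polygons} treats polygons. In Section~\ref{sec:tips} we show that a random polytope of dimension at least three has many corners of a special kind. Section~\ref{sec:higher} uses them to bound the drop from below and from above.

\section{Log-Linear Models of Lattice Polytopes}\label{sec:prelim}

Let $P\subseteq\RR^d$ be a $d$-dimensional lattice polytope. Its toric variety $V_P$ is the projective closure of the image of $\theta\mapsto(\theta^a)_{a\in P\cap\ZZ^d}$, and we write $\deg(P)=\deg(V_P)$. For each nonempty face $\Gamma$, including $P$ itself, set
\[
f_\Gamma=\sum_{a\in\Gamma\cap\ZZ^d}\theta^a .
\]

\begin{definition}
The \emph{ML degree} $\mldeg(P)$ is the number of points $z\in V_P$ with $\sum z_a\neq0$ that satisfy the score equations $\sum z_a(a-b)=0$ for generic $b\in\CC^d$. The \emph{ML degree drop} is $\mldrop(P)=\deg(P)-\mldeg(P)$.
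\end{definition}

If the lattice points of $P$ affinely generate $\ZZ^d$, then $\deg(P)=d!\vol(P)$, and $\mldeg(P)$ counts the $\theta\in(\CC^*)^d$ with $f_P\ne0$ and $\theta_i\partial_if_P=b_if_P$ for all $i$. We call a Laurent polynomial \emph{singular} over a field if it vanishes with all its partial derivatives at a point with nonzero coordinates in that field.

\begin{theorem}\label{thm:ABB}\textup{\cite[Theorem 13]{ABB}}
We have $\mldrop(P)>0$ if and only if $f_\Gamma$ is singular over $\CC$ for some face $\Gamma$ of $P$.
\end{theorem}

A \emph{box} is a lattice polytope isomorphic to a product of segments of length at least two. The drop of the cube in \cite{AO} can be traced to faces of this kind. We need a quantitative version.

\begin{lemma}\label{lem:boxes}
If $d\ge3$ and $k$ facets of $P$ are boxes, then $\mldrop(P)\ge k/d$.
\end{lemma}

\begin{proof}
The score equations cut out of $V_P$ the disjoint union of $\mldeg(P)$ points and the set
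$B=\{z\in V_P : \sum z_a=0,\ \sum z_aa=0\}$.
By B\'ezout's inequality \cite[Example 8.4.2]{Fulton}, the degrees of the irreducible components of $B$ add up to at most $\mldrop(P)$.

If a facet $F$ is a box, then in suitable coordinates $f_F$ is a monomial times $d-1\ge2$ factors $1+\theta_i+\dots+\theta_i^{\ell_i}$. It is singular where two factors vanish. This gives a point of $B$ whose support is $F\cap\ZZ^d$. Every box has a relative interior lattice point, so these $k$ points are linearly independent. A component of degree $\delta$ and dimension $e\le d-1$ spans a projective space of dimension at most $e+\delta-1$. Hence it contains at most $d\delta$ of the points.
\end{proof}

The second lemma is a standard anticoncentration estimate in the style of Hal\'asz \cite{Halasz}.

\begin{lemma}\label{lem:LO}
Let $p$ be a prime. For each $i\in[k]$, let $w_{i1},\dots,w_{ir}$ be linearly independent vectors in an $\FF_p$-vector space $W$. Let $\omega_{ij}$ be independent integer random variables, each taking both values $0$ and $1$ with probability at least $c>0$. Then, for all $x\in W$,
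\[
\PP\Big(\sum\omega_{ij}w_{ij}=x\Big)=O_{c,r}\big((p^{-1}+k^{-1/2})^r\big).
\]
\end{lemma}

\begin{proof}
We may assume that $W$ is finite. For $t\in\FF_p$ we have $|\EE\exp(2\pi\mathrm{i}\,\omega_{ij}t/p)|\le\rho(t):=\exp(-c'\|t/p\|^2)$, where $c'>0$ depends on $c$ and $\|\cdot\|$ is the distance to $\ZZ$. By Fourier inversion, the probability is at most the average of $\prod_{i,j}\rho(\psi(w_{ij}))$ over all linear forms $\psi$. For each $i$ the vector $(\psi(w_{ij}))_j$ is uniform in $\FF_p^r$. H\"older's inequality therefore bounds this average by $(p^{-1}\sum_t\rho(t)^k)^r$, which has the stated order.
\end{proof}

Let $\cP_n^d$ be the set of $d$-dimensional lattice polytopes contained in $[0,n]^d$, with the uniform distribution. We always assume that $n$ is large in terms of all fixed parameters. The symbols $\ll$, $\gg$ and $\asymp$ hide positive constants that do not depend on $n$ or $P$.

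\section{Lattice Polygons}\label{sec:polygons}

\begin{theorem}\label{thm:polygons}
A random polygon in $\cP_n^2$ has an ML degree drop with probability $O(n^{-1/4})$.
\end{theorem}

Large size alone does not explain this, as the following family shows.

\begin{example}\upshape
Consider a trapezoid of height one whose parallel edges contain $a$ and $b$ lattice points. Its drop is $\gcd(a,b)-1$ by \cite[Example 19]{ABB}. Thus the pairs $(a,b)$ that give a drop have density $1-6/\pi^2$.
\end{example}

Throughout this section, $R=n^{1/3}$ and $p$ is a prime in $[n^{1/4},2n^{1/4}]$. All estimates are uniform in $p$. A probability is \emph{negligible} if it is $O(n^{-A})$ for every $A$.

\begin{lemma}\label{lem:reduce}
Let $P$ be a polygon with $\mldrop(P)>0$. If $p$ does not divide the number of lattice points on any edge, then $f_P$ is singular over $\Fbar$.
\end{lemma}

\begin{proof}
In suitable coordinates, an edge with $\ell$ lattice points gives a monomial times $(\theta_1^\ell-1)/(\theta_1-1)$. So no proper face is singular over $\CC$ or over $\Fbar$. By Theorem~\ref{thm:ABB}, $f_P$ has a singular point $\theta$, which we may take over $\overline{\mathbb{Q}}_p$. Write $\theta_i=\pi^{u_i}\zeta_i$, where $\pi$ is a root of $p$, $u_i\in\ZZ$, and $\zeta_i$ is a unit. Let $\Gamma$ be the face on which $u$ is minimal. Divide the equations $f_P=\theta_i\partial_if_P=0$ by the smallest power of $\pi$ that occurs, and reduce. This shows that $f_\Gamma$ is singular over $\Fbar$, so $\Gamma=P$.
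\end{proof}

Orient the boundary of a polygon counterclockwise. For a primitive vector $e$, let $\nu(e)\ge0$ be the lattice length of the edge with direction $e$. The function $\nu$ determines the polygon up to translation. In Sinai's model $\PP_\beta$, the $\nu(e)$ are independent with $\PP_\beta(\nu(e)\ge\ell)=\exp(-\beta\ell|e|_1)$. Thus $\PP_\beta(\nu)=Z^{-1}\exp(-\beta\sum\nu(e)|e|_1)$ for a normalizing constant $Z$.

\begin{lemma}\label{lem:transfer}
There is $\beta\asymp1/R$ such that every property of $\nu$ with negligible probability under $\PP_\beta$ has negligible probability in $\cP_n^2$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$, and let $Z_+$ be the normalizing constant for the primitive vectors in the closed first quadrant. The local limit theorem of \cite{BZ}, in the form \cite[(3) and (11)]{BE}, gives $\beta\asymp1/R$ such that there are $\asymp n^{-4/3}Z_+\exp(2\beta h)$ convex lattice chains from $(0,0)$ to $(h,h)$. Four rotated chains join the midpoints of the sides of $[0,2h]^2$ and form a polygon. Since $Z\le Z_+^4$, we obtain $|\cP_n^2|\gg n^{-6}Z\exp(4\beta n)$. The function $\nu$ of a polygon in $\cP_n^2$ has $\PP_\beta(\nu)\ge Z^{-1}\exp(-4\beta n)$, and it belongs to at most $n^2$ polygons. Hence probabilities increase by a factor $O(n^8)$.
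\end{proof}

We now identify the independent monomials. Order the primitive vectors of the closed first quadrant by increasing slope, written $\prec$. Set
\[
J=\lfloor R^{1/8}\rfloor,\qquad k=\lfloor\sqrt J\rfloor\asymp n^{1/48},\qquad r=300,\qquad s_j=(1,j).
\]
For each $j$ with $J\le j<2J$, we fix $p^2$ lattice bases $(e,e')$ with
\[
s_j\prec e\prec e'\prec s_{j+1},\qquad |e|_1\asymp|e'|_1\asymp R,
\]
whose closed cones meet only at the origin. We call them \emph{sites}. To see that they exist, let $T=\lfloor R/J\rfloor$. The primitive vectors $as_j+bs_{j+1}$ with $a,b\ge0$ and $a+b\le T$ correspond to the Farey fractions $b/(a+b)$ of order $T$, and consecutive ones form a basis. Every coprime pair in $(T/2,T]$ occurs as a pair of consecutive denominators. Taking every second such basis gives $\gg T^2\asymp R^{7/4}$ choices, whereas $p^2\le4R^{3/2}$.

The \emph{point} of a site is $v=e+\sum_{w\prec e}\nu(w)w$. The site is \emph{active} if the nonzero values of $\nu$ on its closed cone are exactly
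\begin{equation}\label{eq:states}
\nu(e)=\nu(e')=1\qquad\text{or}\qquad\nu(e+e')=1 .
\end{equation}
Under $\PP_\beta$ the sites are active independently, each with probability $\gg1$, because $\beta|ae+be'|_1\asymp a+b$ for $a,b\ge0$. Let $X$ be the set of points of active sites.

For a polygon in $\cP_n^2$, we use coordinates with origin at the leftmost of its lowest vertices. Then $X\subseteq[0,n]^2$. Exchanging the two states in \eqref{eq:states} adds or removes the single lattice point $v$. It changes neither $X$ nor the bounding rectangle. The polygons with $|X|\ge2$ therefore fall into \emph{switching classes}, on each of which
\begin{equation}\label{eq:class}
f_P=f_0+\sum_{v\in X}\omega_v\theta^v
\end{equation}
with $f_0$ fixed and the $\omega_v$ independent and uniform in $\{0,1\}$.

\begin{definition}
An \emph{exponential sum} is a function $\phi(v)=\sum_{i=1}^rc_i\xi_i^v$ on $\ZZ^2$, where the $\xi_i\in(\Fbar^*)^2$ are distinct and the $c_i\in\Fbar$ are not all zero. A subset of $\ZZ^2$ is \emph{separating} if no exponential sum vanishes identically on it.
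\end{definition}

\begin{lemma}\label{lem:hit}
Fix an exponential sum $\phi$, a class $\kappa\in\ZZ^2/p\ZZ^2$, an index $J\le j\le 2J-2$, and the values $\nu(w)$ for $w\prec s_j$. With conditional $\PP_\beta$-probability $\gg1/\log n$, some active site between $s_{j+1}$ and $s_{j+2}$ has a point $v\in\kappa$ with $\phi(v)\ne0$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_{p^2}$ be the points of the sites between $s_{j+1}$ and $s_{j+2}$, in order. For $i<i'$, the difference $v_{i'}-v_i$ contains the independent summands $\nu(e)e+\nu(e')e'$ of $i'-i$ sites. By Lemma~\ref{lem:LO}, it vanishes modulo $p$ with probability $O(1/(i'-i))$. So the expected number of congruent pairs is $O(p^2\log p)$. With probability tending to one, $\gg p^2$ of the sites are active. By the Markov and Cauchy--Schwarz inequalities, with probability at least $1/2$ the active points occupy $\gg p^2/\log p$ classes modulo $p$.

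This event does not involve $(a,b)=(\nu(s_j),\nu(s_{j+1}))$. Assume that it holds and condition on all other values of $\nu$. The pair $(a,b)$ translates all the $v_i$ by $as_j+bs_{j+1}$. Let $L\asymp R/J$ be a multiple of $pr$. Each value of $(a,b)$ in $[0,L)^2$ has probability $\gg L^{-2}$.

The function $\phi$ cannot vanish on a grid $\{v+p(a's_j+b's_{j+1}) : 0\le a',b'<r\}$. Indeed, the $r$ pairs $(\xi_i^{ps_j},\xi_i^{ps_{j+1}})$ are distinct, so some polynomial of degree less than $r$ vanishes at all of them except the $i$-th. Its coefficients combine the values of $\phi$ on the grid into a nonzero multiple of $c_i$.

Consequently, for each active site, at least $(L/pr)^2$ values of $(a,b)$ in $[0,L)^2$ give $v_i\in\kappa$ and $\phi(v_i)\ne0$. Incongruent points give disjoint sets of values. Their total probability is $\gg1/\log p$.
\end{proof}

\begin{proposition}\label{prop:separating}
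Except with negligible probability in $\cP_n^2$, the set $X$ contains $k$ disjoint separating sets in every class modulo $p$.
\end{proposition}

\begin{proof}
We work under $\PP_\beta$ and fix $\kappa$. Regard Lemma~\ref{lem:hit} for $j=J,J+2,\dots$ as a sequence of trials. Each trial is determined by the values on which the next one conditions. Divide the trials into $k$ consecutive groups, and each group into $3r+1$ consecutive rounds of $\gg\sqrt J$ trials.

Fix a group. The parameters $(c_i,\xi_i)$ of exponential sums form an open set $E_0\subseteq\Fbar^{\,3r}$. Let $E_l\subseteq E_0$ consist of the sums vanishing at all points of $X\cap\kappa\cap[0,n]^2$ from the first $l$ rounds. It is defined by equations of degree at most $2n+1$, and hence by $3r+1$ general linear combinations of them. By B\'ezout's inequality it has $n^{O(1)}$ irreducible components. Choose one exponential sum on each component. By Lemma~\ref{lem:hit}, the next round provides for each of them a point of $X\cap\kappa$ at which it is nonzero, except with probability $n^{O(1)}\exp(-\Omega(\sqrt J/\log n))$.

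If this succeeds and $X\subseteq[0,n]^2$, then no component of $E_l$ lies in $E_{l+1}$. Thus $E_{3r+1}$ is empty, and the group contributes a separating set in $\kappa$. We take a union bound over rounds, groups and classes, and apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proposition}\label{prop:bertini}
On a switching class satisfying the conclusion of Proposition~\ref{prop:separating}, $f_P$ is singular over $\Fbar$ with probability $O(1/p)$.
\end{proposition}

\begin{proof}
Write $f_i=\theta_i\partial_if_P$, and work modulo $p$. The \emph{degree} of $\xi\in(\Fbar^*)^2$ is $[\FF_p(\xi):\FF_p]$.

\emph{Points of degree $D\le r$.} Let $q=p^D$. By \eqref{eq:class}, the vector $(f_P,f_1,f_2)(\xi)\in\FF_q^3$ is a constant plus $\sum_v\omega_v\xi^v(1,v)$. A nonzero $\FF_p$-linear form on $\FF_q^3$ sends $\xi^v(1,v)$ to $\Tr(\ell(v)\xi^v)$, where $\ell:\FF_p^2\to\FF_q$ is a nonzero affine map. There are at least $p^2-p$ classes on which $\ell\ne0$. On each of them the trace is an exponential sum in the $D$ conjugates of $\xi$, padded with zero terms, so it is nonzero at $k$ or more points of $X$. Hence every nontrivial Fourier coefficient of our random vector has absolute value at most $\cos(\pi/p)^{k(p^2-p)}\le\exp(-k)$. The vector vanishes with probability at most $q^{-3}+\exp(-k)$. Summing over at most $q^2$ points, and then over $D\le r$, gives $O(1/p)$.

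\emph{Points of degree greater than $r$.} Let $\xi$ be such a point and let $Y$ be separating. The matrix $(\xi^{p^iv})_{0\le i<r,\,v\in Y}$ has independent rows, hence $r$ independent columns. The corresponding $r$ elements $\xi^v$ are independent over $\FF_p$. Lemma~\ref{lem:LO} gives, for every class $\kappa$ and every $x\in\Fbar$,
\begin{equation}\label{eq:small}
\PP\Big(\sum_{v\in X\cap\kappa}\omega_v\xi^v=x\Big)\ll k^{-r/2}\ll n^{-3}.
\end{equation}

First reveal the $\omega_v$ outside the classes $(0,1)$ and $(0,0)$. They determine $f_1$, which is nonzero because $P$ contains a unimodular triangle. Its zero set in the torus consists of at most $2n$ irreducible curves. Choose a point of degree greater than $r$ on each. Next reveal the class $(0,1)$, which determines $f_2$. By \eqref{eq:small}, with probability $1-O(n^{-2})$ it is nonzero at all chosen points. Then $f_1$ and $f_2$ have at most $4n^2$ common zeros in the torus. Finally reveal the class $(0,0)$. By \eqref{eq:small}, the probability that $f_P$ vanishes at a common zero of degree greater than $r$ is $O(1/n)$.
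\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygons}]
Under $\PP_\beta$, the number of $e$ with $\nu(e)+1\ge n^{1/4}$ is a sum of independent indicators with mean $O((\beta n^{1/4})^{-2})=O(n^{1/6})$. By Chernoff's bound and Lemma~\ref{lem:transfer}, a random polygon has $O(n^{1/6})$ such edges, except with negligible probability. Each number $\nu(e)+1\le n+1$ has at most four prime factors in $[n^{1/4},2n^{1/4}]$, and this interval contains $\gg n^{1/4}/\log n$ primes. If such a polygon has a drop, Lemma~\ref{lem:reduce} shows that $f_P$ is singular modulo at least half of these primes. By Propositions~\ref{prop:separating} and~\ref{prop:bertini}, the expected proportion of these primes modulo which $f_P$ is singular is $O(n^{-1/4})$. Markov's inequality finishes the proof.
\end{proof}

\section{Tips of Lattice Polytopes}\label{sec:tips}

From now on $d\ge3$ is fixed, and we set
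\[
R=n^{(d-1)/(d+1)},\qquad N=R^d .
\]
Sinai's model is specific to the plane, so we need another source of independent monomials. For an interval $I$ and a set $Q\subseteq\RR^d$, write $IQ=\{\lambda q:\lambda\in I,\ q\in Q\}$.

\begin{definition}\label{def:tip}
A point $v\in5\ZZ^d\cap[0,n]^d$ is a \emph{tip} of $P\in\cP_n^d$ if there are a primitive integral linear form $m$ and a $(d-1)$-dimensional box $Q\subseteq\{m=-1\}$ such that
\[
\{x\in P: m(x-v)\ge-2\}\quad\text{equals}\quad v+[0,2]Q\quad\text{or}\quad v+[1,2]Q .
\]
The tip is \emph{sharp} in the first case and \emph{blunt} in the second.
\end{definition}

In both cases $P$ lies in the cone $v+[0,\infty)Q$. Hence removing or attaching the pyramid $v+[0,1)Q$ gives another member of $\cP_n^d$, whose lattice points differ from those of $P$ only in $v$. We call this \emph{switching} the tip. If $v$ is blunt, then $v+Q$ is the only facet of $P$ visible from $v$. This facet determines $v+2Q$ and thus $v$.

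\begin{lemma}\label{lem:switch}
Switching a tip changes neither the set of tips nor the state of any other tip.
\end{lemma}

\begin{proof}
Let $v\ne v'$ be tips with data $(m,Q)$ and $(m',Q')$. Since switching is an involution, it suffices to show that $m'(x-v')<-2$ on $v+[0,1]Q$. If $m'(v-v')<0$, then this value is at most $-5$. The claim follows because $v+q$ is the midpoint of $v$ and $v+2q\in P$ for all $q\in Q$.

Suppose that $m'(v-v')\ge0$. Then $v\notin P$, so $v$ is blunt. A segment from $v$ to $v'+Q'$ meets the facet $v+Q$. Hence some vertex $x=v+q$ of this facet has $m'(x-v')\ge-1$. We have $x\ne v'$ because $m(q)=-1$ is not divisible by $5$. So $v'$ is blunt and $x=v'+q'$ for a vertex $q'$ of $Q'$. Now $q'$ is the primitive direction of an edge of $P$ at $x$, and $m(q')\equiv-1\pmod5$. The only edge at $x$ that leaves $v+Q$ has direction $q$. Thus $q=q'$ and $v=v'$, a contradiction.
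\end{proof}

It follows that $\cP_n^d$ is partitioned into switching classes on which \eqref{eq:class} holds, with $X$ the set of tips. The main result of this section is that tips occur in every large cap.

\begin{theorem}\label{thm:tips}
There is $\eta_0=\eta_0(d)>0$ with the following property. For every fixed $\eta>0$ and prime $p>5$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, a random $P\in\cP_n^d$ satisfies:
\begin{itemize}
\item[(i)] $\vol(P)\ge\eta_0n^d$;
\item[(ii)] every closed half-space $H$ with $\vol(P\cap H)\ge\eta n^d$ contains at least $cN$ blunt tips of $P$ from each class modulo $p$.
\end{itemize}
\end{theorem}

We use two results of B\'ar\'any and Larman. The first extends Andrews' bound for vertices \cite{Andrews}.

\begin{theorem}\label{thm:BL}\textup{\cite{BL}}
Let $e\ge2$. A full-dimensional lattice polytope of volume $V$ in $\RR^e$ has $O_e(V^{(e-1)/(e+1)})$ facets. The convex hull of the lattice points in the ball of large radius $\rho$ about the origin has $\asymp\rho^{e(e-1)/(e+1)}$ vertices.
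\end{theorem}

For a facet $F$ of a polytope in $\cP_n^d$, let $m_F$ be its primitive outer normal, and let $w_F$ be $m_F$ times the normalized volume of $F$. The area of $F$ is $|w_F|/(d-1)!$. Comparing with the surface area of the cube gives
\begin{equation}\label{eq:area}
\sum_F|m_F|\le\sum_F|w_F|\le2\,d!\,R^{d+1}.
\end{equation}
For a closed half-space $H$, write $P_H=\conv(P\cap H\cap\ZZ^d)$.

\begin{lemma}\label{lem:facets}
For $\eta>0$ there is $\varepsilon>0$ such that, for each $H$, the probability that $\vol(P\cap H)\ge\eta n^d$ and $P_H$ has fewer than $\varepsilon N$ facets is $e^{-\Omega(N)}$. Moreover, for some $\eta_0=\eta_0(d)>0$, the probability that $\vol(P)<\eta_0n^d$ is $e^{-\Omega(N)}$.
\end{lemma}

\begin{proof}
We first count as in \cite{BV}. By Minkowski's theorem, the set of vectors $w_F$ determines a polytope up to translation. Put $\lambda=\varepsilon^{1/(d+1)}/R$. By \eqref{eq:area}, the number of polytopes in $\cP_n^d$ with fewer than $\varepsilon N$ facets is at most
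\begin{equation}\label{eq:few}
n^d\,\varepsilon^{-\varepsilon N}e^{2d!\lambda R^{d+1}}\prod_{w\in\ZZ^d}\big(1+\varepsilon e^{-\lambda|w|}\big)=\exp\big(O_d(\varepsilon^{1/(d+1)})N\big).
\end{equation}

Group the polytopes according to their lattice points outside $H$. Within a group, $P_H$ determines $P$. By \eqref{eq:few}, it suffices to show that a group containing some $P$ with $\vol(P\cap H)\ge\eta n^d$ has $e^{\Omega(N)}$ members.

The set $P\cap H$ contains a ball of radius $3\alpha n$ with center $o$, where $\alpha=\alpha(d,\eta)>0$. Let $u$ be the inner unit normal of $H$. Take the vertices in the second part of Theorem~\ref{thm:BL}, with $\rho$ a small multiple of $n$. By symmetry, a proportion at least $2^{-d}$ of them are unique maximizers of linear forms with nonnegative coefficients. Apply a nonsingular integer matrix whose inverse transpose maps the positive orthant into a narrow cone around $u$. By compactness, finitely many matrices suffice for all $u$. After a lattice translation we obtain a set $\Sigma$ of $\gg N$ lattice points within distance $\alpha n$ of $o$. Each is the unique maximizer on $\Sigma$ of a unit form $u'$ with $|u'-u|\le\alpha/d$.

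Let $\Sigma_0$ consist of the lattice points $x\in P$ with $u(x)\le u(o)-2\alpha n$. This set is full-dimensional and includes the lattice points of $P$ outside $H$. Each form $u'$ has the same unique maximizer on $\Sigma_0\cup\Sigma$ as on $\Sigma$. So the polytopes $\conv(\Sigma_0\cup S)\subseteq P$, for $S\subseteq\Sigma$, are distinct members of the group.

If $H$ contains the cube, there is only one group, and so $|\cP_n^d|\ge e^{\Omega(N)}$. The last assertion now follows from \eqref{eq:few} and the first part of Theorem~\ref{thm:BL}.
\end{proof}

A \emph{cap} of a polytope is its intersection with a closed half-space. The \emph{lattice width} of a convex body is the least length of its image under a nonzero integral linear form.

\begin{lemma}\label{lem:caps}
For $\varepsilon>0$ and an integer $w\ge1$ there are $\delta,M>0$ with the following property. Let $\mathcal F$ be a set of at least $\varepsilon N$ facets of $L\in\cP_n^d$. Then $L$ has at least $\delta N$ disjoint caps, each containing a member of $\mathcal F$ and having volume at most $M$, diameter at most $Mn^{1/(d+1)}$, and lattice width greater than $w$.
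\end{lemma}

\begin{proof}
Let $t$ be a large constant and $\tau=tn^{-d/(d+1)}$, so that $\tau^{d-1}N=t^{d-1}$. Unless indicated otherwise, implied constants depend only on $d$ and $\varepsilon$.

\emph{Step 1: grouping the normals.} The $m_F$ are distinct and satisfy \eqref{eq:area}. So we may discard at most half of $\mathcal F$ and assume that $|m_F|\asymp R$. After applying a symmetry of the cube and discarding again, $\gg N$ facets remain, all with $m_F=q_F(y_F,1)$, where $q_F$ is a positive integer and $y_F\in[-1,1]^{d-1}$. Assign each to a point $y$ of the grid $G=\tau\ZZ^{d-1}\cap[-1,1]^{d-1}$ with $|y_F-y|_\infty\le\tau$. Let $k_y$ be the number of facets assigned to $y$.

Consider two normals assigned to the same point, with last coordinates $q,q'$, and put $g=\gcd(q,q')$. Their entries $a,a'$ in any other coordinate satisfy $|a|\le q$ and $|aq'-a'q|\le2\tau qq'$. The number $aq'-a'q$ is a multiple of $g$ and determines $a$ modulo $q/g$. So there are $O(g+\tau R^2)$ such pairs $(a,a')$. At most $O(R^2/g^2)$ pairs $(q,q')$ have greatest common divisor $g$. Since $d\ge3$,
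\[
\sum_{y\in G}k_y^2\ll\sum_{q,q'\ll R}\big(\gcd(q,q')+\tau R^2\big)^{d-1}\ll R^d+\tau^{d-1}R^{2d}\ll t^{d-1}N .
\]
We also have $\sum k_y\gg N$ and $|G|\ll\tau^{1-d}$. By Cauchy--Schwarz, $\gg\tau^{1-d}$ grid points satisfy $k_y\gg t^{d-1}$. We keep only these.

\emph{Step 2: constructing the caps.} Let $h(y)=\max_{x\in L}\langle(y,1),x\rangle$ and $\sigma=2d\tau$. With $e_i$ the unit vectors, set
\[
D(y)=\sum_{i<d}\big(h(y+\sigma e_i)-2h(y)+h(y-\sigma e_i)\big)\ge0 .
\]
The increments $h(y+\sigma e_i)-h(y)$ lie in $[0,n\sigma]$. Telescoping along the $O(\tau^{2-d})$ grid lines gives $\sum_{y\in G}D(y)\ll n\tau^{3-d}$. Hence at least half of our points satisfy $D(y)\le A$ for a suitable $A\asymp n\tau^2$. Again we keep only these.

For such a point $y$, choose $x^*\in L$ attaining $h(y)$. The convex function $h(y')-\langle(y',1),x^*\rangle$ is nonnegative and vanishes at $y$, so it is at most $A$ at each $y\pm\sigma e_i$. Therefore
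\begin{equation}\label{eq:support}
\langle(y',1),x-x^*\rangle\le A\qquad\text{for }x\in L\text{ and }|y'-y|_1\le\sigma .
\end{equation}
Define $K_y=\{x\in L:\langle(y,1),x-x^*\rangle\ge-A\}$. On this cap, \eqref{eq:support} gives $|x_i-x_i^*|\le2A/\sigma$ for $i<d$. So $K_y$ has diameter $O(n\tau)$ and volume $O(n^d\tau^{d+1})=O(t^{d+1})$. If $F$ is assigned to $y$ and $x\in F$, then $\langle(y_F,1),x-x^*\rangle\ge0$. Applying \eqref{eq:support} with $y'=2y_F-y$ shows that $F\subseteq K_y$.

\emph{Step 3: lattice width.} The facets assigned to $y$ are facets of their convex hull $L_y\subseteq K_y$, which is a $d$-dimensional lattice polytope. Suppose that $L_y$ has width at most $w$ for some primitive integral form. Its slices at half-integer levels have relative volume at most $d\vol(L_y)$, and they become lattice polytopes after dilation by $2\cdot w!$. All but at most two facets of $L_y$ give facets of these slices, and distinct facets give distinct ones. Theorem~\ref{thm:BL} in dimension $d-1$ yields
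\[
t^{d-1}\ll k_y=O_{d,\varepsilon,w}\big(t^{(d+1)(d-2)/d}\big)=O_{d,\varepsilon,w}\big(t^{d-1-2/d}\big).
\]
We fix $t$ so large that this is impossible.

\emph{Step 4: disjointness.} All the caps that meet $K_y$ lie in a ball of radius $O(n\tau)$. The part of $\partial L$ in this ball has area $O((n\tau)^{d-1})=O(t^{d-1}R)$. Each cap contains $\gg t^{d-1}$ facets of area $\gg R$ that are assigned to it alone. Thus $K_y$ meets $O(1)$ other caps, and a greedy choice gives $\gg N/t^{d-1}$ disjoint ones.
\end{proof}

Next we cut a blunt tip into a cap of large width.

\begin{lemma}\label{lem:carve}
For a prime $p>5$ there is $w=w(d,p)$ with the following property. Let $K$ be a cap of $P_H$ of lattice width greater than $w$, whose distance from the complement of $H$ exceeds $2d+2$ times its diameter. For every class $\kappa$ modulo $p$ there are $v\in5\ZZ^d\cap\kappa$, a primitive form $m$ and a $(d-1)$-dimensional box $Q\subseteq\{m=-1\}$ such that $K$ contains $v+[0,2]Q$ and all lattice points of $P$ outside $v+[1,\infty)Q$.
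\end{lemma}

\begin{proof}
By John's theorem there are affine coordinates in which $B\subseteq K\subseteq dB$ for the unit ball $B$, and $K=P_H\cap\{x_d\ge-b\}$ with $b\ge1$. All lengths in this proof refer to these coordinates. By assumption $(2d+2)B\subseteq H$. Every nonzero integral form has norm greater than $w/(2d)$. By the transference theorem \cite[Chapter XI]{Cassels}, every point is within distance $O(1/w)$ of a lattice point.

We claim that
\begin{equation}\label{eq:bounded}
P\cap\{x_d\ge-1/2\}\subseteq(2d+2)B .
\end{equation}
Otherwise the left side contains a point $z$ of norm $2d+2$. The ball $(z+B)/2$ lies in $P\cap H\cap\{x_d\ge-1\}$ and contains a lattice point. That point lies in $K$ but not in $dB$, which is absurd. By \eqref{eq:bounded}, all lattice points of $P$ with $x_d\ge-1/2$ lie in $H$, and hence in $K$.

Choose $v\in5\ZZ^d\cap\kappa$ at distance $O(p/w)$ from the origin. For $i<d$, choose a lattice vector within $O(1/w)$ of $w^{-1/2}e_i$. These vectors span a hyperplane at angle $O(w^{-1/2})$ from $\{x_d=0\}$. Let $m$ be the primitive form that vanishes on it and increases with $x_d$. The lattice in $\{m=0\}$ has a reduced basis $c_1,\dots,c_{d-1}$, with lengths $O(w^{-1/2})$ and with orthogonality defect bounded in terms of $d$. Consecutive integer levels of $m$ are at distance $O(1/w)$, so some lattice vector $q_0$ with $m(q_0)=-1$ has length $O(w^{-1/2})$. Put
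\[
Q=q_0+\sum_{i<d}[-\ell_i,\ell_i]\,c_i,\qquad \ell_i=\lceil w^{-1/4}/|c_i|\rceil .
\]
This box has diameter $O(w^{-1/4})$ and contains a relative ball of radius $\gg w^{-1/4}$ about $q_0$. For large $w$ we get $v+[0,2]Q\subseteq B\subseteq K$.

Finally, let $x\in P$ with $x_d<-1/2$. By \eqref{eq:bounded}, the segment from $v$ to $x$ crosses $\{x_d=-1/2\}$ inside $(2d+2)B$. Its angle with $\{m=0\}$ is therefore bounded below. So $x-v=\lambda y$ with $\lambda\ge1$, $m(y)=-1$ and $|y|=O(1/w)$. For large $w$ this gives $y\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tips}]
Part (i) is contained in Lemma~\ref{lem:facets}. Within the cube, every half-space contains one from a list of $O_{d,\eta}(1)$ half-spaces, with a loss of volume at most $\eta n^d/2$. After halving $\eta$, it therefore suffices to prove (ii) for one half-space $H$ and one class $\kappa$.

By Lemma~\ref{lem:facets} we may restrict to polytopes for which $P_H$ is $d$-dimensional with at least $\varepsilon N$ facets. For a small constant $\alpha>0$, at most $\varepsilon N/2$ of these facets lie entirely within distance $\alpha n$ of $\partial H$. This follows from Theorem~\ref{thm:BL}, applied to their convex hull. We apply Lemma~\ref{lem:caps} to the other facets, with $w$ from Lemma~\ref{lem:carve}. For each $P$ this fixes $s=\lceil\delta N\rceil$ disjoint caps $K_i$ of $P_H$ of volume at most $M$. Their diameters are $o(n)$, so Lemma~\ref{lem:carve} provides data $(v_i,Q_i)$ for each.

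Let $S_i$ be the set of lattice points of $P$ outside $v_i+[1,\infty)Q_i$. Then $v_i\in S_i\subseteq K_i$. For $I\subseteq[s]$, define
\[
P_I=\conv\Big((P\cap\ZZ^d)\setminus\bigcup_{i\in I}S_i\Big).
\]
The truncated cones are convex, so $P_I$ contains none of the removed points. Call a tip \emph{marked} if it is blunt, lies in $H\cap\kappa$, and satisfies $\vol([0,2]Q)\le M$. For $i\in I$, the point $v_i$ is a marked tip of $P_I$.

\emph{Recovering $P$.} The set $v_i+[1,2]Q_i$ contains a $d$-dimensional lattice simplex. Replace one of its vertices by a point $x\in S_i$. The result lies in $K_i$, so its signed normalized volume is an integer of absolute value at most $d!M$. These $d+1$ integers determine $x$. Hence, given the tip, there are boundedly many possibilities for $S_i$. A polytope with at most $k$ marked tips therefore equals $P_I$ for at most $C_1^k$ pairs $(P,I)$, where $C_1=C_1(d,M)$.

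\emph{Counting new tips.} Let $0<\gamma\le1/2$, and let $\mathcal B$ be the set of the polytopes under consideration that have fewer than $\gamma N$ marked tips. Fix $P\in\mathcal B$, and include each index in $I$ independently with probability $\gamma$. Consider a pair $(v,Q)$ that gives a marked tip of some $P_I$ but not of $P$. It gives a blunt tip exactly when
\[
v+[1,2]Q\subseteq P_I\subseteq v+[1,\infty)Q .
\]
Since the $S_i$ are disjoint, this says that $I$ contains $a\ge1$ specified indices and avoids $b$ others. Here $b$ is at most the number of lattice points of $v+[1,2]Q$, which is at most $b_0=d!M+d$. The probability is
\[
\gamma^a(1-\gamma)^b\le2^{b_0+1}\gamma\cdot2^{-a-b}.
\]
The sum of $2^{-a-b}$ over all such pairs is at most the expected number of blunt tips of $P_I$ for uniformly random $I$. By Theorem~\ref{thm:BL} this is $O(N)$. So the expected number of marked tips of $P_I$ is at most $C_2\gamma N$, with $C_2$ independent of $\gamma$.

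\emph{Double counting.} With probability at least $1/4$, we have $|I|\ge\gamma\delta N/2$ and $P_I$ has at most $2C_2\gamma N$ marked tips. Each such $I$ has probability at most $\gamma^{\gamma\delta N/2}$. Counting these pairs $(P,I)$ gives
\[
\tfrac14\,\gamma^{-\gamma\delta N/2}\,|\mathcal B|\le C_1^{2C_2\gamma N}\,|\cP_n^d| .
\]
For a sufficiently small constant $\gamma$ we conclude that $|\mathcal B|\le e^{-\Omega(N)}|\cP_n^d|$.
\end{proof}

\section{ML Degree Drops in Higher Dimensions}\label{sec:higher}

\begin{theorem}\label{thm:higher}
Fix $d\ge3$, let $P$ be uniformly random in $\cP_n^d$, and let $N=n^{d(d-1)/(d+1)}$.
\begin{itemize}
\item[(i)] There is $c=c(d)>0$ such that, for large $n$, we have $\mldrop(P)\ge cN$ with probability at least $1-e^{-cN}$.
\item[(ii)] As $n\to\infty$, the ratio $\mldeg(P)/\deg(P)$ tends to $1$ in probability.
\end{itemize}
\end{theorem}

Tips account for both parts. A blunt tip gives a singular facet, while the freedom to switch tips keeps most of the critical points from being lost. The next proposition makes the second statement precise.

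\begin{proposition}\label{prop:replace}
There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and let $p>C$ be prime. Consider a switching class with set of tips $X$ and largest member $\widehat P$, and let $o$ be the centroid of $\widehat P$. Suppose that every closed half-space meeting $o+(1-\eta)(\widehat P-o)$ contains at least $p^2$ points of $X$ from each class modulo $p$. Then the average over the switching class satisfies
\[
\EE\mldeg(P)\ge(1-\eta)^d(1-C/p)^d\deg(\widehat P).
\]
\end{proposition}

\begin{proof}
Every member of the class has a tip, so its lattice points affinely generate $\ZZ^d$. Put
\[
g_i=\theta_i\partial_if_P\quad(i\in[d]),\qquad g_0=f_P-g_1-\dots-g_d .
\]
After the substitution $b_i=t_i/(1+t_1+\dots+t_d)$, the score equations become $g_i=t_ig_0$ with $g_0\ne0$. Modulo $p$, the polynomial $g_0$ is nonzero. A bit $\omega_v$ with $v\equiv e_j\pmod p$ contributes $\omega_v\theta^v$ to $g_j$ and nothing to the other $d$ polynomials.

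We start from a generic system and replace its equations one at a time. Let $h_1,\dots,h_d$ be polynomials supported on $\widehat P\cap\ZZ^d$. We treat their coefficients and the $t_i$ as independent variables over $\FF_p$, and work over an algebraic closure. Let $U$ be the complement of $\{g_0=0\}$ in the torus. For $0\le j\le d$, let $N_j$ be the number of solutions in $U$, counted with multiplicity, of
\begin{equation}\label{eq:hybrid}
g_i=t_ig_0\quad(1\le i\le j),\qquad h_i=0\quad(j<i\le d).
\end{equation}
Each equation has its own generic parameters, so every subsystem defines a complete intersection in $U$, possibly empty. By Kouchnirenko's theorem, $N_0=\deg(\widehat P)$.

We also have $\mldeg(P)\ge N_d$. Indeed, consider the last system over the localization of $\ZZ[t_1,\dots,t_d]$ at $(p)$. At each point of its finite special fiber, the $d$ equations and $p$ form a regular sequence. The family is thus flat there, so the generic fiber has length at least $N_d$. That fiber is reduced because it has characteristic zero.

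Fix $j\in[d]$ and condition on all $\omega_v$ with $v\not\equiv e_j\pmod p$. This determines $N_{j-1}$, and it remains to prove that
\begin{equation}\label{eq:step}
\EE N_j\ge(1-\eta)(1-C/p)N_{j-1}.
\end{equation}
Omitting the $j$-th equation from \eqref{eq:hybrid} gives a curve in $U$ that is now fixed. Both $N_{j-1}$ and $N_j$ are sums over its irreducible components, weighted by the same multiplicities. Let $Y$ be the smooth projective model of one component. For $z\in Y$, let $u_z$ be the linear form with $u_z(a)=\ord_z\theta^a$, and let $\mu_z$ be its minimum on $\widehat P$. Then $\sum_zu_z=0$. Since $h_j$ is generic, the component contributes
\[
\delta=-\sum_z\mu_z=\sum_z(\ord_zg_0-\mu_z)
\]
to $N_{j-1}$. Since $t_j$ is generic, it contributes to $N_j$ the number of poles of $g_j/g_0$, which is
\[
\sum_z\max\{0,\ \ord_zg_0-\ord_zg_j\}.
\]
Here $\ord_zg_j=\infty$ if $g_j$ vanishes identically on $Y$.

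Put $\mu_z'=(1-\eta)\mu_z+\eta u_z(o)$. By assumption, at least $p^2$ tips $v\equiv e_j\pmod p$ satisfy $u_z(v)\le\mu_z'$. Their monomials are nonzero in the quotient of the function field of $Y$ by the subspace $\{g:\ord_zg>\mu_z'\}$. Lemma~\ref{lem:LO} with $r=1$ and $k=p^2$ shows that $\ord_zg_j\le\mu_z'$ with probability at least $1-C/p$. The expected number of poles is therefore at least
\[
(1-C/p)\sum_z(\ord_zg_0-\mu_z')=(1-C/p)(1-\eta)\,\delta .
\]
This proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
(i) Apply Theorem~\ref{thm:tips} with $\eta=\eta_0$, $p=7$, and a half-space containing the cube. Distinct blunt tips give distinct facets, and these are boxes. The claim follows from Lemma~\ref{lem:boxes}.

(ii) Fix $0<\eta<1$ and a large prime $p$. Let $P$ satisfy the conclusion of Theorem~\ref{thm:tips} for $p$ and the parameter $\eta^d\eta_0/4$. Let $\widehat P$ and $o$ belong to its switching class. The difference $\widehat P\setminus P$ consists of pyramids of height at most one over distinct facets of $P$, so it has volume $O(n^{d-1})$.

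Let $H$ be a closed half-space containing a point $(1-\eta)x+\eta o$ with $x\in\widehat P$. Let $H_o$ be the translate of $H$ with $o$ on its boundary. Then $\widehat P\cap H$ contains $(1-\eta)x+\eta(\widehat P\cap H_o)$. By Gr\"unbaum's inequality, $\vol(\widehat P\cap H_o)\ge\vol(\widehat P)/3$. Hence $\vol(P\cap H)\ge\eta^d\eta_0n^d/4$, and $H$ contains at least $p^2$ tips from each class modulo $p$.

Thus Proposition~\ref{prop:replace} applies to switching classes of total probability $1-o(1)$. All members of such a class have degree at most $\deg(\widehat P)$, so
\[
\liminf_{n\to\infty}\ \EE\,\frac{\mldeg(P)}{\deg(P)}\ge(1-\eta)^d(1-C/p)^d .
\]
Now let $\eta\to0$ and $p\to\infty$. Since the ratio is at most one, it tends to one in probability.
\end{proof}

Theorem~\ref{thm:higher} places the typical drop between $cN$ and $o(n^d)$. The lower bound has the same order as the number of facets, and we expect it to be sharp.

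\begin{conjecture}
For each $d\ge3$ there is a constant $C_d$ such that a random $P\in\cP_n^d$ satisfies $\mldrop(P)\le C_d\,n^{d(d-1)/(d+1)}$ with probability tending to one.
\end{conjecture}

\end{document}
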